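\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}[section]
\newtheorem{assm}{Assumption}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\Hp}{\mathcal H^{n,p}_+}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\col}{col}

\title{The best uniform conditioning of semialgebraic factorizations\\
for Hermitian PSD fixed-rank constraints}
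\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For optimization over $n\times n$ Hermitian positive semi-definite matrices of rank $p<n$, Zheng, Huang, Vandereycken and Zhang identified the Burer--Monteiro method as a Riemannian method for an ill-conditioned metric. For two other metrics they obtained the condition number bounds $2B/A$ and $B/A$ at rank-$p$ minimizers where the gradient of the cost vanishes, $A$ and $B$ being bounds on its Hessian. We determine how well an unconstrained reformulation can do when $YY^*$ is replaced by another map. We allow every continuous semialgebraic map from a Euclidean space of any finite dimension to the matrices of rank at most $p$ that is a $C^2$ submersion over the matrices of rank $p$. We prove that uniform upper and lower bounds on the squared singular values of its Jacobian have ratio at least $2$. Thus the uniform bound $B/A$ cannot be reached, while $2B/A$ is reached by $(YY^*)^{1/2}$. With this map, constant-step gradient descent converges locally with asymptotic factor at most $(2B-A)/(2B+A)$ at minimizers of every rank $1\le r\le p$, provided that the gradient of the cost vanishes there. No map in the class has a better worst-case factor with a constant step. For general complex $n_1\times n_2$ matrices of rank $p<\min(n_1,n_2)$, no map in the corresponding class has a finite ratio.
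\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization $\cdot$ Hermitian fixed-rank PSD matrices $\cdot$ Burer--Monteiro $\cdot$ condition number $\cdot$ overparameterization $\cdot$ lower bound

\section{Introduction}
\subsection{Fixed-rank PSD constraints and three metrics}
Let $\Hp$ be the manifold of $n\times n$ Hermitian positive semi-definite (PSD) matrices of rank $p$, where $1\le p<n$. We consider the problem
\begin{equation}\label{eq:problem}
\text{minimize } f(X)\quad\text{subject to } X\succeq0,\ \rank X\le p .
\end{equation}
The Burer--Monteiro method \cite{BM} substitutes $X=YY^*$ and runs an unconstrained solver in $Y\in\mathbb C^{n\times p}$. Zheng, Huang, Vandereycken and Zhang \cite[Theorem 5.1]{ZHVZ} proved that the conjugate gradient (CG) method in $Y$ coincides with Riemannian CG for the Bures--Wasserstein metric $g^1$. They compared $g^1$ with the metric $g^2$ of \cite{HGZ} and with the embedded metric $g^3$.

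Suppose that the Hessian of $f$ lies between $A$ and $B$, and that $\nabla f$ vanishes at a minimizer $\hat X$ of rank $p$. By \cite[Theorem 7.1]{ZHVZ}, the Rayleigh quotient of the Riemannian Hessian at $\hat X$ lies in $[2A,4B]$ for $g^2$ and in $[A,B]$ for $g^3$, whatever $\hat X$ is. For $g^1$ the lower bound is $2A\sigma_p(\hat X)$, which tends to zero at the boundary of $\Hp$.

So the metric that comes from an unconstrained problem is the badly conditioned one. This raises two questions. Does the equivalence extend to a well-conditioned metric if $YY^*$ is replaced by another map? And can any unconstrained reformulation match $g^3$?

\subsection{General factorizations}
Let $\M$ be $\Hp$, or the manifold of complex $n_1\times n_2$ matrices of rank $p$. Give its tangent spaces the real Frobenius inner product, and write $\overline\M$ for its closure.

\begin{defn}\label{def:fact}
A \emph{factorization} of $\M$ is a continuous semialgebraic map $\varphi:\mathcal E\to\overline\M$ on a finite-dimensional Euclidean space $\mathcal E$, such that the open set $\U=\varphi^{-1}(\M)$ is nonempty and $\varphi:\U\to\M$ is a $C^2$ submersion. For $y\in\U$ put
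\[
J_y=\D\varphi(y):\mathcal E\to T_{\varphi(y)}\M,\qquad G_y=J_yJ_y^* .
\]
We say that $\varphi$ \emph{has bounds $(a,b)$} on an open set $\mathcal O$ if $0<a\le b<\infty$ and $aI\preceq G_y\preceq bI$ for all $y\in\mathcal O\cap\U$. We put
\[
\kappa(\varphi)=\frac{\sup_{y\in\U}\lambda_{\max}(G_y)}{\inf_{y\in\U}\lambda_{\min}(G_y)}\in[1,\infty].
\]
\end{defn}

The dimension of $\mathcal E$ is arbitrary. We assume no symmetry, no homogeneity, and no differentiability at parameters of rank less than $p$. The submersion condition says that $\varphi$ creates no new critical points of rank $p$.

Let $F=f\circ\varphi$, $\hat y\in\U$ and $\nabla f(\varphi(\hat y))=0$. Then $\nabla^2F(\hat y)=J_{\hat y}^*\nabla^2f(\varphi(\hat y))J_{\hat y}$. If $\varphi$ has bounds $(a,b)$ on $\mathcal E$, the Rayleigh quotient of this Hessian on the horizontal space $(\ker J_{\hat y})^\perp$ lies in $[aA,bB]$. For the best $a$ and $b$, the costs $\frac c2\norm{X-\hat X}^2$ with $c\in\{A,B\}$ show that this interval cannot be narrowed. Hence $\kappa(\varphi)B/A$ is the counterpart, for $\varphi$, of the uniform bounds $2B/A$ and $B/A$ above.

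\subsection{Main results: the optimal constant is two}
We show that
\begin{equation}\label{eq:main}
\min_{\varphi}\kappa(\varphi)=2\quad\text{for }\Hp,\qquad 1\le p<n,
\end{equation}
and that the minimum is attained by the \emph{square-root factorization}
\[
\varphi_\star(Y)=(YY^*)^{1/2},\qquad Y\in\mathbb C^{n\times p}.
\]
The lower bound (Theorem \ref{thm:lower}) is local: it holds in every neighborhood of every point of $\partial\U$. The equivalence of \cite{ZHVZ} carries over to $\varphi_\star$. Thus an unconstrained method can match the conditioning of $g^2$, but no factorization matches that of $g^3$.

The square-root factorization also removes the slowdown caused by overestimating the rank. Suppose that $\nabla f(\hat X)=0$, that $1\le\rank\hat X\le p$, and that the Hessian of $f$ lies between $A$ and $B$ on low-rank matrices. Then plain gradient descent on $f\circ\varphi_\star$, with a constant step, converges locally with asymptotic factor at most
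\begin{equation}\label{eq:q}
q=\frac{2B-A}{2B+A}
\end{equation}
(Theorem \ref{thm:rate}). No factorization and constant step have a smaller worst-case factor (Theorem \ref{thm:minimax}).

Finally, the result depends on the Hermitian PSD structure. For general complex $n_1\times n_2$ matrices of rank $p<\min(n_1,n_2)$, every factorization has $\kappa(\varphi)=\infty$ (Theorem \ref{thm:rect}).

\subsection{Related work}
Hessian spectra under embedded and quotient geometries are also compared in \cite{LLZ}. The effect of smooth parametrizations on critical points is studied in \cite{LKB}, and a smooth desingularization of bounded-rank matrices is developed in \cite{RB}.

The known remedies for ill-conditioning of the Burer--Monteiro method modify the algorithm. Scaled gradient descent \cite{TMC} uses the preconditioner $(Y^*Y)^{-1}$. Damped preconditioners give local linear convergence at rank-deficient minimizers \cite{ZFZ,DJL}. The bound proved in \cite{ZFZ} is $O((B/A)^4\log(1/\varepsilon))$ iterations. Adaptive long steps give $O(\log^2(1/\varepsilon))$ iterations without preconditioning \cite{DDJ}. Theorem \ref{thm:rate} gives $O((B/A)\log(1/\varepsilon))$ iterations with no damping parameter, although on a smaller neighborhood than in \cite{ZFZ}.

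The map $\varphi_\star$ itself is not new. Its Lipschitz constant $\sqrt2$ is due to Araki and Yamagami \cite{AY}, and Balan and Dock \cite{BD} use it as a bi-Lipschitz embedding of the orbit space of the unitary group. For $p=n$, the metric it induces belongs to the family in \cite{Minh}. The lower bounds closest to ours are those of Cahill, Iverson and Mixon \cite{CIM} for $p=1$ and of Blum-Smith et al.\ \cite{BS} for general $p$: this orbit space does not embed into Hilbert space with distortion below $\sqrt2$. Those results fix the domain and the fibers, and vary the target. We fix the target and allow any domain and any fibers, as for the Lipschitz quotient maps of \cite{BJLPS}.

Our proofs borrow from three sources. The use of Whitney's condition on a graph follows the projection formula of \cite{BDLS}. Lemma \ref{lem:sphere} is in the line of the dilation bounds for maps of spheres in \cite{Olivier,DGS}. The proof of Theorem \ref{thm:rect} uses a classical type of obstruction to fibering a sphere; compare \cite{Browder}.

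\subsection{Contributions}
First, we prove a sharp lower bound over all factorizations in Definition \ref{def:fact}, and an impossibility result for rectangular matrices. We know of no earlier conditioning bound for such a class.

Second, we prove that the optimal factorization gives a linear rate at rank-deficient minimizers, and that this rate is minimax optimal for constant-step gradient descent. In this regime \cite{ZHVZ} estimates Rayleigh quotients under an additional bound on $\norm{\nabla f(X_k)}/\sigma_p(X_k)$ along the iterates, their Assumption 7.2. No such assumption is needed here.

\subsection{Organization of the paper}
Section \ref{sec:notation} fixes notation. Section \ref{sec:sqrt} treats the square-root factorization, and Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:minimax} combines the two. Three technical lemmas are proved in Appendix \ref{app}.

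\section{Notation}\label{sec:notation}
All spaces are real, with $\ip{M,M'}=\Re\operatorname{tr}(M^*M')$. The norm $\norm{\cdot}$ is the Frobenius norm for matrices and the operator norm for linear maps between such spaces. Singular values are listed in decreasing order, and $\dagger$ denotes the pseudoinverse. The cost $f$ is defined on Hermitian matrices, so $\nabla f$ is Hermitian.

Let $Y=U\Sigma V^*$ be a thin SVD of $Y\in\mathbb C^{n\times p}$, so that $X=\varphi_\star(Y)=U\Sigma U^*$. Entries of $n\times n$ matrices are taken in the basis $[U\ U_\perp]$. Entries of $n\times p$ matrices are taken in the bases $[U\ U_\perp]$ and $V$. We set $\sigma_i=0$ for $i>p$. If $Y$ has rank $p$, then $T_X\Hp$ consists of the Hermitian $\zeta$ with $\zeta_{ij}=0$ whenever $i,j>p$.

We identify $\CP^{m-1}$ with the rank-one projectors $P=xx^*$, $\norm x=1$, with distance $d_{FS}(xx^*,x'x'^*)=\arccos|x^*x'|\le\pi/2$. If $P(t)$ has speed $\omega$ for this distance and $\rho(t)>0$, then
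\begin{equation}\label{eq:cone}
\norm{(\rho P)'}^2=(\rho')^2+2\rho^2\omega^2 .
\end{equation}
The unit sphere $\mathbb S^{\ell-1}\subset\mathbb R^\ell$ carries the angular distance.

\section{The square-root factorization}\label{sec:sqrt}
\subsection{The Jacobian and the induced metric}
The graph of $\varphi_\star$ is $\{(Y,X):X\succeq0,\ X^2=YY^*\}$, so $\varphi_\star$ is semialgebraic. It is continuous, and it equals the smooth map $Y(Y^*Y)^{-1/2}Y^*$ on matrices of rank $p$.

\begin{prop}\label{prop:jac}
Let $Y$ have rank $p$. For $E\in\mathbb C^{n\times p}$, $\zeta\in T_X\Hp$, $i\le n$ and $j\le p$,
\begin{equation}\label{eq:jac}
J_Y[E]_{ij}=\frac{\sigma_jE_{ij}+\sigma_i\overline{E_{ji}}}{\sigma_i+\sigma_j},\qquad
J_Y^*[\zeta]_{ij}=\frac{2\sigma_j}{\sigma_i+\sigma_j}\zeta_{ij},\qquad
G_Y[\zeta]_{ij}=\frac{2(\sigma_i^2+\sigma_j^2)}{(\sigma_i+\sigma_j)^2}\zeta_{ij},
\end{equation}
where the term $\sigma_i\overline{E_{ji}}$ is absent for $i>p$. Hence $\varphi_\star$ is a factorization with bounds $(1,2)$. Its horizontal space at $Y$ is $\{E:Y^*E=E^*Y\}$.
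\end{prop}
\begin{proof}
Differentiating $X^2=YY^*$ shows that $W=J_Y[E]$ satisfies
\begin{equation}\label{eq:lyap}
XW+WX=YE^*+EY^* .
\end{equation}
Reading this entrywise gives the first formula. Taking the adjoint and composing give the other two. The multiplier in the third formula lies in $[1,2]$. By unitary invariance, $\ker J_Y$ contains $\{Y\Omega:\Omega^*=-\Omega\}$, and both spaces have dimension $p^2$. Their orthogonal complement is the stated space.
\end{proof}

\begin{rem}
The operator $G_Y$ depends only on $X$, so $g^\star_X(\zeta,\zeta')=\ip{\zeta,G_Y^{-1}\zeta'}$ is a Riemannian metric on $\Hp$. It is the pullback of $g^1$ under $X\mapsto X^2$. Apply \cite[Theorem 5.1]{ZHVZ} to the cost $M\mapsto f(M^{1/2})$ on $\Hp$. It follows that CG on $f\circ\varphi_\star$ is a Riemannian CG method for $f$ and $g^\star$, as long as the iterates have rank $p$.
\end{rem}

\subsection{Implementation details}
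For $F=f\circ\varphi_\star$, formula \eqref{eq:jac} gives
\begin{equation}\label{eq:grad}
\nabla F(Y)=\Big(2(I-UU^*)\nabla f(X)U+U\big(\Theta\odot U^*\nabla f(X)U\big)\Big)V^*,\qquad
\Theta_{ij}=\frac{2\sigma_j}{\sigma_i+\sigma_j},
\end{equation}
where $\odot$ is the entrywise product. This costs one product $\nabla f(X)U$ and $O(np^2)$ further flops, including the SVD. All weights $\Theta_{ij}$ lie in $[0,2]$, however small $\sigma_p$ is.

If $\rank Y<p$, we \emph{define} $\nabla F(Y)$ by \eqref{eq:grad}, using any thin SVD and $\Theta_{ij}=1$ when $\sigma_i=\sigma_j=0$. This is the limit of the gradients at $U(\Sigma+tI)V^*$ as $t\downarrow0$.

\subsection{Linear convergence at minimizers of every rank}
\begin{assm}\label{assm}
The function $f$ is $C^2$, and $\nabla f(\hat X)=0$ at a matrix $\hat X\succeq0$ of rank $r$, where $1\le r\le p$. There are constants $0<A\le B$ such that
\begin{equation}\label{eq:rip}
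A\norm\zeta^2\le\ip{\nabla^2f(M)[\zeta],\zeta}\le B\norm\zeta^2
\end{equation}
for all $M\succeq0$ of rank at most $2p$ and all Hermitian $\zeta$ of rank at most $3p$.
\end{assm}
This covers noiseless least-squares recovery under a restricted isometry property. Write $\hat\sigma_r=\sigma_r(\hat X)$ and $d(Y)=\dist(Y,\varphi_\star^{-1}(\hat X))$. The fiber $\varphi_\star^{-1}(\hat X)$ is one orbit of the $p\times p$ unitary group. The known bi-Lipschitz bounds \cite{AY,BD} state that
\begin{equation}\label{eq:bilip}
d(Y)\le\|X-\hat X\|\le\sqrt2\,d(Y).
\end{equation}

\begin{thm}\label{thm:rate}
Under Assumption \ref{assm}, let $\tau=2/(A+2B)$ and $Y^+=Y-\tau\nabla F(Y)$, and let $q$ be given by \eqref{eq:q}. If $d(Y)<\hat\sigma_r/12$, then
\begin{equation}\label{eq:step}
d(Y^+)\le\Big(q+\frac{6\,d(Y)}{\hat\sigma_r}\Big)d(Y).
\end{equation}
In particular, if $\|X_0-\hat X\|\le A\hat\sigma_r/(18B)$, then the iterates $X_k=\varphi_\star(Y_k)$ satisfy
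\[
\|X_k-\hat X\|\le\sqrt2\,\Big(1-\frac A{A+2B}\Big)^k\|X_0-\hat X\| .
\]
\end{thm}

The second derivative of $\varphi_\star$ is unbounded near a rank-deficient point, so Taylor's theorem is of no use. The next lemma replaces it. It says that the linearization at $Y$, evaluated toward the solution, has an error that does not involve $\sigma_p(Y)$.

\begin{lem}\label{lem:remainder}
Let $Y$ have rank $p$, and let $\hat Y\in\varphi_\star^{-1}(\hat X)$ be closest to $Y$. If $d(Y)\le\hat\sigma_r/12$, then
\[
R:=J_Y[Y-\hat Y]-(X-\hat X)\quad\text{satisfies}\quad\norm R\le4\,d(Y)^2/\hat\sigma_r .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
First let $Y$ have rank $p$. Put $J=J_Y$ and $E=Y-\hat Y$, with $\hat Y$ as in the lemma. Since $\hat Y$ is closest, $E$ is orthogonal to every $\hat Y\Omega$ with $\Omega^*=-\Omega$. So $\hat Y^*Y$ is Hermitian, hence so is $Y^*E$, and $E$ is horizontal at $Y$.

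Let $H=\int_0^1\nabla^2f(\hat X+t(X-\hat X))\,dt$. Then $\nabla f(X)=H[X-\hat X]=H[J[E]-R]$, and therefore
\begin{equation}\label{eq:error}
Y^+-\hat Y=(I-\tau J^*HJ)[E]+\tau J^*H[R].
\end{equation}
Here $J^*$ is applied after projecting onto $T_X\Hp$.

The subspace $T_X\Hp+\mathbb R\hat X$ contains $X$, hence $R$, and its elements have rank at most $3p$. So the quadratic form of $H$ lies between $A$ and $B$ on this subspace. The self-adjoint operator $J^*HJ$ preserves the horizontal space, and by Proposition \ref{prop:jac} its spectrum there lies in $[A,2B]$. The first term of \eqref{eq:error} thus has norm at most $q\norm E$.

The Cauchy--Schwarz inequality for $H$ gives $\norm{J^*H[R]}\le\sqrt2B\norm R$. Since $\tau B\le1$ and $4\sqrt2<6$, Lemma \ref{lem:remainder} gives \eqref{eq:step}. If $\rank Y<p$, apply \eqref{eq:step} to $U(\Sigma+tI)V^*$ and let $t\downarrow0$.

Finally, if $d(Y)\le A\hat\sigma_r/(18B)$, the factor in \eqref{eq:step} is at most $q+A/(3B)\le1-A/(A+2B)$. Induction and \eqref{eq:bilip} give the last claim.
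\end{proof}

\begin{rem}
Suppose that \eqref{eq:rip} holds only for $M\in\Hp$ near $\hat X$ and $\zeta\in T_M\Hp$, which is Assumption 7.1 of \cite{ZHVZ}. As $d(Y)\to0$ we have $\|H-\nabla^2f(X)\|\to0$ and $\norm{H[R]}=O(d(Y)^2)$. So \eqref{eq:error} still gives $d(Y^+)\le(q+o(1))\,d(Y)$.
\end{rem}

\section{Lower bounds for all factorizations}\label{sec:lower}
\subsection{The conditioning estimates}
\begin{thm}\label{thm:lower}
Let $1\le p<n$ and let $\varphi$ be a factorization of $\Hp$. Let $\mathcal O$ be either $\mathcal E$ or an open set that meets $\partial\U$. If $\varphi$ has bounds $(a,b)$ on $\mathcal O$, then $b\ge2a$.
\end{thm}

\begin{thm}\label{thm:rect}
Let $1\le p<\min(n_1,n_2)$ and let $\varphi$ be a factorization of the complex $n_1\times n_2$ matrices of rank $p$. Let $\mathcal O$ be either $\mathcal E$ or an open set that meets $\partial\U$. Then there is no pair $(a,b)$ such that $\varphi$ has bounds $(a,b)$ on $\mathcal O$.
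\end{thm}

Theorem \ref{thm:lower} and Proposition \ref{prop:jac} prove \eqref{eq:main}.

\begin{rem}
The condition $p<n$ is needed: for $p=n$, the projection of Hermitian matrices onto the PSD cone has $\kappa=1$.

It is also essential that the bounds be uniform. For $p=1$ and rational $\alpha>0$, the factorization $y\mapsto\norm y^{\alpha-2}yy^*$ has $G_y$ with eigenvalues $\alpha^2\norm y^{2\alpha-2}$ and $2\norm y^{2\alpha-2}$. Their ratio is close to $1$ when $\alpha$ is close to $\sqrt2$, but then both vanish as $y\to0$.
\end{rem}

The next three subsections prove the two theorems. We first reduce $\varphi$ to a map from a ball onto a cone of rank-one matrices, with a single singular point. We then study that map on spheres and level sets around this point.

\subsection{Reduction to a cone of rank-one matrices}
We use the standard horizontal lifting of paths, in the following form.

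\begin{lem}\label{lem:lift}
Let $\mathcal N$ be an embedded manifold that is open in its closure, and let $\mathcal O$ be open in a Euclidean space. Let $\psi:\mathcal O\to\overline{\mathcal N}$ be continuous, and suppose that on $\psi^{-1}(\mathcal N)$ it is $C^2$ with $\D\psi\,\D\psi^*\succeq aI$, $a>0$. Then a smooth path $\gamma$ in $\mathcal N$ starting at $\psi(y_0)$ has a lift $y(t)$ with
\[
y(0)=y_0,\qquad\psi(y(t))=\gamma(t),\qquad\norm{y'}\le\norm{\gamma'}/\sqrt a .
\]
The lift exists for as long as it stays in a compact subset of $\mathcal O$.
\end{lem}
\begin{proof}
Let $\xi(t,X)$ be the projection of $\gamma'(t)$ onto $T_X\mathcal N$, and solve $y'=\D\psi(y)^\dagger\xi(t,\psi(y))$. Both $\psi(y(t))$ and $\gamma(t)$ solve $X'=\xi(t,X)$, so they agree. The speed bound follows, and so $y(t)$ has a limit at any time $t_*$ at which $\gamma$ is defined. If this limit lies in $\mathcal O$, its image is $\gamma(t_*)\in\mathcal N$, and the solution continues.
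\end{proof}

In the Hermitian case let $\C=\mathcal H_+^{m,1}$, where $m=n-p+1\ge2$. In the rectangular case let $\C$ be the complex $m_1\times m_2$ matrices of rank one, where $m_i=n_i-p+1\ge2$. The real dimension of $\C$ is $2m-1$ or $2m_1+2m_2-2$, respectively. In both cases $\C_t=\{X\in\C:\norm X=t\}$ is connected.

\begin{defn}
A \emph{slice with bounds $(a,b)$} is a continuous map $\psi:\{v\in\mathbb R^\ell:\norm v<\delta\}\to\C\cup\{0\}$ that vanishes exactly at $0$, is $C^2$ elsewhere, and satisfies $aI\preceq\D\psi\,\D\psi^*\preceq bI$ on $T\C$. Necessarily $\ell\ge\dim\C$. We write $\rho(v)=\norm{\psi(v)}$.
\end{defn}

\begin{lem}\label{lem:slice}
In the setting of Theorem \ref{thm:lower} or Theorem \ref{thm:rect}, suppose that $\varphi$ has bounds $(a,b)$ on $\mathcal O$. Then for every $\epsilon\in(0,1)$ there is a slice with bounds $((1-\epsilon)a,(1+\epsilon)b)$.
\end{lem}

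\begin{lem}\label{lem:level}
Let $\psi$ be a slice with bounds $(a,b)$. After decreasing $\delta$, the following hold for $0<t<\sqrt a\,\delta$.
\begin{enumerate}
\item $\sqrt a\norm v\le\rho(v)\le\sqrt b\norm v$ for all $\norm v<\delta$.
\item $L_t=\{\rho=t\}$ is a compact manifold that meets every ray from $0$, and $\psi:L_t\to\C_t$ is a surjective submersion.
\item Every point of $L_t$ is joined to $0$ by a path along which $\psi/\rho$ is constant.
\item $L_t$ is connected, and $\pi_j(L_t)=0$ for $1\le j\le\ell-2$.
\end{enumerate}
\end{lem}

\subsection{The Hermitian case}
The constant $2$ comes from \eqref{eq:cone} and the following fact. It assumes nothing about the homotopy class of the map.

\begin{lem}\label{lem:sphere}
Let $\ell\ge4$ and $m\ge2$. A surjective $\theta$-Lipschitz map $h:\mathbb S^{\ell-1}\to\CP^{m-1}$ has $\theta\ge1$.
\end{lem}
\begin{proof}
Suppose that $\theta<1$. Cover $\CP^{m-1}$ by finitely many open balls of radius $(1-\theta)\pi/2$, with centers $h(v_i)$. Let $\chi_i$ be a subordinate partition of unity, and put
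\[
w(P)=\sum_i\chi_i(P)v_i\in\mathbb R^\ell .
\]
Let $v\in\mathbb S^{\ell-1}$ satisfy $d_{FS}(h(v),P)=\pi/2$. If $\chi_i(P)>0$, then $d_{FS}(h(v),h(v_i))>\theta\pi/2$. So the angle between $v$ and $v_i$ exceeds $\pi/2$. This proves
\begin{equation}\label{eq:obtuse}
d_{FS}(h(v),P)=\pi/2\quad\Longrightarrow\quad\ip{v,w(P)}<0 .
\end{equation}
By surjectivity such a $v$ exists for each $P$. Hence $w$ never vanishes, and $u=w/\norm w$ is a continuous map into $\mathbb S^{\ell-1}$.

Since $\ip{u(P),w(P)}>0$, \eqref{eq:obtuse} gives $d_{FS}(h(u(P)),P)<\pi/2$. Points at distance less than $\pi/2$ are joined by a unique shortest geodesic, which depends continuously on them. So $h\circ u$ is homotopic to the identity. Then the identity of $\pi_2(\CP^{m-1})=\mathbb Z$ factors through $\pi_2(\mathbb S^{\ell-1})=0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:slice}, it suffices to show that every slice with bounds $(a,b)$ has $b\ge2a$. Fix $t$ as in Lemma \ref{lem:level}. We have $\ell\ge2m-1\ge3$.

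\emph{Case $\ell\ge4$.} Let $s=t/\sqrt b$ and define
\[
h:\mathbb S^{\ell-1}\to\CP^{m-1},\qquad h(v)=\psi(sv)/\rho(sv).
\]
Along a unit-speed curve in $\mathbb S^{\ell-1}$, let $\omega$ be the speed of $h$. Then \eqref{eq:cone} gives $2\rho^2\omega^2\le bs^2$, while $\rho^2\ge as^2$ by Lemma \ref{lem:level}(1). So $h$ is $\sqrt{b/(2a)}$-Lipschitz.

Given $P\in\CP^{m-1}$, choose $v\in L_t$ with $\psi(v)=tP$. Then $\norm v\ge s$, so the path of Lemma \ref{lem:level}(3) crosses the sphere of radius $s$. Hence $h$ is surjective, and Lemma \ref{lem:sphere} gives $b\ge2a$.

\emph{Case $\ell=3$.} Here $m=2$. By \eqref{eq:cone}, $\C_t$ is a $2$-sphere of intrinsic diameter $\pi t/\sqrt2$. The map $\psi:L_t\to\C_t$ is a local diffeomorphism from a compact connected surface, so it is a diffeomorphism. Since $\ell=\dim\C$, it multiplies lengths by at least $\sqrt a$. Any two points of $L_t$ are therefore joined in $L_t$ by a path of length at most $\pi t/\sqrt{2a}$.

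On the other hand, $L_t$ contains points on opposite rays, and it avoids the open ball of radius $t/\sqrt b$. A path in $L_t$ between such points has length at least $\pi t/\sqrt b$. Again $b\ge2a$.
\end{proof}

\subsection{The rectangular case}
We use the Wang sequence \cite[Section 8.5]{Spanier}. For a fiber bundle $\Phi\to L'\to\mathbb S^\nu$ with $\nu\ge3$ odd, there is an exact sequence in rational cohomology
\[
H^j(\Phi)\xrightarrow{\ \partial\ }H^{j-\nu+1}(\Phi)\longrightarrow H^{j+1}(L'),
\]
and $\partial(cc')=(\partial c)c'+c\,\partial c'$.

\begin{proof}[Proof of Theorem \ref{thm:rect}]
If $\varphi$ has bounds on $\mathcal O$, then Lemma \ref{lem:slice} gives a slice. Put $L=L_t$ and $\nu=2m_1-1\ge3$. Since $\ell\ge2m_1+2m_2-2\ge\nu+3$, Lemma \ref{lem:level}(4) and the Hurewicz theorem give $H^j(L;\mathbb Z)=0$ for $1\le j\le\nu$.

Let $\col:L\to\CP^{m_1-1}$ send $v$ to the column space of $\psi(v)$. This is a submersion from a compact manifold. By Ehresmann's theorem it is a fiber bundle, and its fiber $\Phi$ is a compact manifold. Consider
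\[
L'=\{(v,x)\in L\times\mathbb S^\nu:\col(v)=\mathbb Cx\},\qquad\mathbb S^\nu\subset\mathbb C^{m_1}.
\]
The projection $L'\to L$ is a principal circle bundle, which is trivial because $H^2(L;\mathbb Z)=0$. So $H^\nu(L';\mathbb Q)=H^\nu(L;\mathbb Q)\oplus H^{\nu-1}(L;\mathbb Q)=0$.

The projection $L'\to\mathbb S^\nu$ is a fiber bundle with fiber $\Phi$. The Wang sequence at $j=\nu-1$ gives a class $c\in H^{\nu-1}(\Phi)$ with $\partial c=1$. Then $\partial(c^i)=ic^{i-1}$, so by induction $c^i\ne0$ for all $i$. This is impossible on a finite-dimensional manifold.
\end{proof}

\subsection{Smoothness at the boundary must be given up}
Any factorization with $\kappa(\varphi)<\infty$ shares the unbounded second derivative of $\varphi_\star$, by the following estimate. Here $\|\D^2\varphi(y)\|=\max_{\norm e=1}\|\D^2\varphi(y)[e,e]\|$.

\begin{prop}
For every factorization of $\Hp$, $p<n$, and every $y\in\U$,
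\[
\lambda_{\min}(G_y)\le\|\D^2\varphi(y)\|\,\sigma_p(\varphi(y)).
\]
Equality holds for $\varphi(Y)=YY^*$.
\end{prop}
\begin{proof}
Let $X(t)=\varphi(y+te)$ with $\norm e=1$. Let $u$ and $w$ be unit eigenvectors of $X=X(0)$ for $\sigma_p$ and $0$. Since the rank stays $p$, the Schur complement of the leading $p\times p$ block, in an eigenbasis of $X$, vanishes identically. Differentiating twice at $t=0$ gives
\[
w^*X''w=2\,w^*X'X^\dagger X'w\ge2|u^*X'w|^2/\sigma_p .
\]
For the unit tangent vector $\zeta=(uw^*+wu^*)/\sqrt2$ we obtain $\ip{J_y^*\zeta,e}^2\le2|u^*X'w|^2\le\sigma_p\|\D^2\varphi(y)\|$. Now maximize over $e$. For $YY^*$ the second derivative has norm $2$, and $\lambda_{\min}(G_Y)=2\sigma_p$ by \cite[Lemma 7.5]{ZHVZ}.
\end{proof}

\section{The optimal rate of factorized gradient descent}\label{sec:minimax}
Fix $0<A\le B$. For a factorization $\varphi$ of $\Hp$ and a step $\tau>0$, define the worst-case local contraction factor
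\[
Q(\varphi,\tau)=\sup_{f,\,\hat y}\ \limsup_{y\to\hat y}\ \frac{d\big(y-\tau\nabla(f\circ\varphi)(y)\big)}{d(y)},\qquad d(y)=\dist(y,\varphi^{-1}(\hat X)).
\]
The supremum is over all $f$ that satisfy Assumption \ref{assm} and all $\hat y\in\overline\U$ with $\varphi(\hat y)=\hat X$. The limit is over $y\in\U$ with $d(y)>0$.

\begin{thm}\label{thm:minimax}
For $1\le p<n$,
\[
\min_{\varphi,\,\tau}Q(\varphi,\tau)=\frac{2B-A}{2B+A}.
\]
The minimum is attained by $\varphi_\star$ and $\tau=2/(A+2B)$. The lower bound needs only quadratic costs with minimizers of rank $p$.
\end{thm}
\begin{proof}
The upper bound is \eqref{eq:step}. For the lower bound, take $\hat y\in\U$ and $f(X)=\frac c2\norm{X-\varphi(\hat y)}^2$ with $c\in\{A,B\}$. Near $\hat y$ the fiber is a $C^2$ manifold with normal space $(\ker J_{\hat y})^\perp$.

Each eigenvalue $\lambda$ of $G_{\hat y}$ is an eigenvalue of $J_{\hat y}^*J_{\hat y}$, with a unit eigenvector $e$ in this normal space. A gradient step sends $\hat y+te$ to $\hat y+t(1-\tau c\lambda)e+o(t)$. Hence $Q\ge|1-\tau c\lambda|$.

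Let $a=\inf_\U\lambda_{\min}(G_y)$ and $b=\sup_\U\lambda_{\max}(G_y)$. If $a=0$ or $b=\infty$, then $Q\ge1$. Otherwise Theorem \ref{thm:lower} gives $b\ge2a$, and
\[
Q\ge\max\{1-\tau Aa,\ \tau Bb-1\}\ge\frac{Bb-Aa}{Bb+Aa}\ge\frac{2B-A}{2B+A}.\qedhere
\]
\end{proof}

\section{Conclusion}
Among semialgebraic factorizations of $\Hp$ with $p<n$, the best uniform condition number is $2B/A$. It equals the bound for $g^2$ in \cite{ZHVZ} and is twice the bound for $g^3$. The square-root factorization attains it and keeps the equivalence with Riemannian CG on full-rank iterates. It also gives the optimal constant-step rate, even at rank-deficient minimizers, when the gradient of the cost vanishes there. For general complex low-rank matrices, no semialgebraic factorization is uniformly well conditioned.

We have not determined the best pointwise ratio $\lambda_{\max}(G_y)/\lambda_{\min}(G_y)$ for $p\ge2$, or whether semialgebraicity can be dropped. The convergence theorem is local. It makes no claim about CG or line searches at rank-deficient minimizers, where $f\circ\varphi_\star$ is not smooth, or about the case $\nabla f(\hat X)\ne0$.

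\appendix
\section{Proof of lemmas}\label{app}
\subsection{Proof of Lemma \ref{lem:remainder}}
Put $E=Y-\hat Y$, $\epsilon=\norm E$, $\Delta=X-\hat X$ and $s=\hat\sigma_r$. By \eqref{eq:bilip}, $\norm\Delta\le\sqrt2\epsilon$. The matrices $\hat Y$ and $\hat X$ have the same nonzero singular values, so Weyl's inequality gives $\sigma_r(Y)\ge s-\epsilon$. We work in the bases of Section \ref{sec:notation}.

\emph{Entries with $\min(i,j)\le r$.} Expanding $\hat X^2=(Y-E)(Y-E)^*=(X-\Delta)^2$ gives
\[
YE^*+EY^*-EE^*=X\Delta+\Delta X-\Delta^2 .
\]
Together with \eqref{eq:lyap}, this yields $XR+RX=EE^*-\Delta^2$. The right side is a difference of PSD matrices, so its norm is at most $(\epsilon^4+4\epsilon^4)^{1/2}$. Since $\sigma_i+\sigma_j\ge s-\epsilon$, these entries of $R$ have total norm at most $\sqrt5\,\epsilon^2/(s-\epsilon)$.

\emph{Entries with $i,j>r$.} Partition rows and columns after the index $r$. The blocks $\hat Y_{11}=Y_{11}-E_{11}$ and $\hat X_{11}=X_{11}-\Delta_{11}$ have smallest singular value at least $s-3\epsilon$. Both $\hat Y$ and $\hat X$ have rank $r$, and the off-diagonal blocks of $Y$ and $X$ vanish. Therefore
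\[
\hat Y_{22}=E_{21}\hat Y_{11}^{-1}E_{12},\qquad\hat X_{22}=\Delta_{21}\hat X_{11}^{-1}\Delta_{12},
\]
which gives
\[
\|\hat Y_{22}\|\le\frac{\epsilon^2}{2(s-3\epsilon)},\qquad\|\hat X_{22}\|\le\frac{\epsilon^2}{s-3\epsilon}.
\]
By \eqref{eq:jac}, $J_Y[Y]=X$, so $R=\hat X-J_Y[\hat Y]$. Also by \eqref{eq:jac}, the trailing block of $J_Y[\hat Y]$ depends only on $\hat Y_{22}$, so its norm is at most $\sqrt2\|\hat Y_{22}\|$. Hence $\norm{R_{22}}\le(1+1/\sqrt2)\,\epsilon^2/(s-3\epsilon)$.

Since $5+(1+1/\sqrt2)^2<9$ and $\epsilon\le s/12$, we conclude that $\norm R\le3\epsilon^2/(s-3\epsilon)\le4\epsilon^2/s$.\qed

\subsection{Proof of Lemma \ref{lem:slice}}
We use two facts about semialgebraic sets \cite[Section 4]{DM}. First, $\dim(\overline Z\setminus Z)<\dim Z$ for nonempty $Z$. Second, given finitely many such sets, the ambient space has a finite partition into semialgebraic $C^2$ submanifolds, called strata, such that each given set is a union of strata and Whitney's condition (a) holds. This condition says that if points of one stratum converge to a point $x$ of another stratum $Z_1$, and their tangent spaces converge, then the limit space contains $T_xZ_1$.

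\emph{Step 1: a boundary point of rank $p-1$.} Choose $y_0\in\mathcal O\cap\U$ such that $\mathcal O$ contains the closed ball of radius $\sigma_p(\varphi(y_0))/\sqrt a$ about $y_0$. This is trivial if $\mathcal O=\mathcal E$. Otherwise it holds for $y_0$ close to a point of $\mathcal O\cap\partial\U$, because $\sigma_p\circ\varphi$ vanishes there.

Consider the path from $\varphi(y_0)$ that decreases the $p$th singular value to zero and fixes the rest of the SVD. By Lemma \ref{lem:lift}, its lift stays in the ball and has finite length. The lift converges to a point $z_0\in\mathcal O\cap\partial\U$ with $\rank\varphi(z_0)=p-1$.

\emph{Step 2: the Schur complement.} After a unitary change of bases, $X_0=\varphi(z_0)=\Diag(\Lambda,0)$ with $\Lambda$ positive diagonal of order $p-1$. For $X$ near $X_0$ let
\[
S(X)=X_{22}-X_{21}X_{11}^{-1}X_{12},
\]
with $S(X)=X$ if $p=1$. Then $\rank X=p-1+\rank S(X)$, and in the Hermitian case $X\succeq0$ if and only if $S(X)\succeq0$.

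For $X\in\M$ near $X_0$, the map $\D S(X):T_X\M\to T_{S(X)}\C$ has the isometric right inverse $\zeta\mapsto\Diag(0,\zeta)$. So $\D S\,\D S^*\succeq I$. Moreover, in the ambient space, $\norm{\D S(X)}\to\norm{\D S(X_0)}=1$ as $X\to X_0$.

Thus, on a small ball $\mathcal O_0\subset\mathcal O$ about $z_0$, the map $\Psi=S\circ\varphi$ is continuous and semialgebraic, with values in $\C\cup\{0\}$. It is nonzero exactly on $\mathcal O_0\cap\U$, and there
\begin{equation}\label{eq:Psi}
aI\preceq\D\Psi\,\D\Psi^*\preceq(1+\epsilon)bI .
\end{equation}

\emph{Step 3: a generic boundary point.} Let $Z=\mathcal O_0\cap\partial\U$, and let $\Gamma$ be the graph of $\Psi$ over $\mathcal O_0\cap\U$. Take a stratification as above for $\Gamma$ and $Z\times\{0\}$. Let $Z_1\times\{0\}$ be a stratum of largest dimension in $Z\times\{0\}$. By the dimension inequality, some $z\in Z_1$ lies outside the closures of the other strata of $Z$. So $Z$ coincides near $z$ with the manifold $Z_1$. Put $T=T_zZ_1$ and $N=T^\perp$.

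We claim that
\begin{equation}\label{eq:tangential}
\D\Psi(y)[e]\to0\quad\text{as }y\to z,\ y\in\U,\quad\text{for every }e\in T .
\end{equation}
Take any sequence $y_j\to z$ in $\U$. Pass to a subsequence along which the points $(y_j,\Psi(y_j))$ lie in one stratum and the tangent spaces of that stratum converge. These tangent spaces lie in the graphs of $\D\Psi(y_j)$, and their limit contains $(e,0)$. So there are $e_j\to e$ with $\D\Psi(y_j)[e_j]\to0$. Since $\D\Psi$ is bounded by \eqref{eq:Psi}, also $\D\Psi(y_j)[e]\to0$. Every sequence has such a subsequence, which proves \eqref{eq:tangential}.

\emph{Step 4: the slice.} We have
\[
\D\Psi\,\D\Psi^*=(\D\Psi|_T)(\D\Psi|_T)^*+(\D\Psi|_N)(\D\Psi|_N)^* .
\]
By \eqref{eq:Psi} and \eqref{eq:tangential}, the last term lies between $(1-\epsilon)aI$ and $(1+\epsilon)bI$ at all points of $\U$ near $z$. Such points exist because $z\in\partial\U$. Hence $\ell=\dim N\ge\dim\C\ge3$.

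Since $Z$ has codimension at least two at $z$, there is a small neighborhood $\mathcal O_1$ of $z$ such that $\mathcal O_1\setminus Z$ is connected. This set meets $\U$ and avoids $\partial\U$, so it lies in $\U$. Near $z$, the affine space $z+N$ meets $Z$ only at $z$. Therefore $\psi(v)=\Psi(z+v)$, for small $v\in N$, is the required slice.\qed

\subsection{Proof of Lemma \ref{lem:level}}
(1) Integrating $\D\psi$ along a ray gives $\rho(v)\le\sqrt b\norm v$. Now let $v\ne0$ satisfy $(1+\sqrt{b/a})\norm v<\delta$, and lift the straight path from $\psi(v)$ toward $0$. By Lemma \ref{lem:lift}, the lift has length at most $\rho(v)/\sqrt a$ and stays in a compact subset of the ball. It converges to a zero of $\psi$, that is, to $0$. Hence $\norm v\le\rho(v)/\sqrt a$. Decrease $\delta$ so that this holds on the whole ball.

(2) By (1), the set $\{\rho\le t\}$ is compact, and $\rho$ takes the value $t$ on every ray. Since $\psi$ is a submersion away from $0$, the set $L_t=\psi^{-1}(\C_t)$ is a manifold and $\psi:L_t\to\C_t$ is a submersion. Its image is open and closed, so it is all of $\C_t$.

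(3) Lift the straight path from $\psi(v)$ toward $0$, as in (1). The lift stays in the compact set $\{\rho\le t\}$ and converges to $0$.

(4) Let $K_s=\{0<\rho\le s\}$. The flow lines of the $C^1$ vector field $\D\psi^\dagger[\psi/\rho]$ are the lifts of the rays of $\C$, and $\rho$ increases along them at unit rate. By compactness of $\{\rho\le t\}$, the flow gives a homeomorphism $K_t\cong L_t\times(0,t]$ that takes $K_s$ to $L_t\times(0,s]$. So the inclusion $K_s\subset K_t$ is a homotopy equivalence, and both sets are homotopy equivalent to $L_t$. For $s=t\sqrt{a/b}$, part (1) gives
\[
K_s\subset\{0<\norm v\le t/\sqrt b\}\subset K_t .
\]
The middle set is homotopy equivalent to $\mathbb S^{\ell-1}$. An isomorphism of $\pi_j(L_t)$ therefore factors through $\pi_j(\mathbb S^{\ell-1})$, which is trivial for $0\le j\le\ell-2$.\qed

\end{document}
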